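# Exact Worst-Case Moments of Linear AGC Outputs Under Stationary Non-Gaussian Itô Wind Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** An Itô process with linear drift can reproduce a prescribed distribution of wind power error. The constraints of automatic generation control (AGC), however, concern filtered wind, whose distribution is unknown. This paper asks how heavy a linear system can make the tails. For independent stationary wind farms satisfying a fourth-moment condition, we find the exact supremum of $\mathbb Ef(Y)$ over all unit-variance linear outputs $Y$, for every $f$ with a convex second derivative. This covers absolute moments of order at least three and exponential moments. The supremum is always approached by a proportional-derivative filter acting on a single farm. A corresponding formula holds for dependent farms with reversible dynamics. For farms sharing a Laplace, log-concave gamma or symmetric log-concave beta distribution, the worst-case probability of constraint violation follows up to a factor of 4.47.

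## I. Introduction

AGC must keep frequency and line flows within limits while wind power fluctuates. Chen, Lin, Liu and Song [1] model the fluctuations by diffusions with linear drift, choosing the diffusion coefficient to produce a given distribution. They enforce each limit by keeping the mean of the constrained quantity $\kappa_\gamma$ standard deviations away from it. For stationary wind of given variance and a linear controller, that standard deviation is the same for every distribution. The shape of the distribution can then enter the constraint only through $\kappa_\gamma$. This raises a question that [1] does not consider: *how heavy can the tails be after the wind has passed through a linear system?*

Three lines of work bear on this question. Moment-based multipliers use only the variance of the output [2], or its variance and kurtosis [3]. They grow polynomially as the permitted violation probability decreases, and the second kind needs a bound on the output kurtosis.

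A second line uses the Stein kernel, which is proportional to the squared diffusion coefficient of [1]. It controls the tails of the wind at a single time [4], [5]. Martingale inequalities, such as those of Zakai [6] and Klein, Ma and Privault [7], apply to functionals of the whole path but do not identify the worst output. For Laplace wind, for example, [6] bounds the output kurtosis by $45/4$, whereas we find that the largest value is $6$.

Finally, sharp Khinchin-type inequalities are known for weighted sums of *independent* variables. These include results for test functions with a convex second derivative [8] and for Gaussian mixtures [9], [10]. An AGC output combines strongly dependent samples with weights of both signs, and this changes the answer. Sums of independent uniform variables have kurtosis below $3$, while filtered uniform wind can have kurtosis arbitrarily close to $18/5$. We know of no earlier sharp result for diffusions with general marginals.

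This paper makes three contributions.

1. For stationary reversible wind with linear drift and a fourth-moment condition, the worst case over all linear systems is reduced exactly to a finite-dimensional problem. The reduction holds for every test function with a convex second derivative.
2. For independent farms, the problem reduces further to one farm and one scalar. It is solved in closed form for Laplace and symmetric beta wind, and for the upper tail of gamma wind.
3. A safe multiplier $\kappa_\gamma$ is derived for independent farms. For the log-concave members of these three families, its probability guarantee is tight up to the factor $2e^3/9<4.47$.

The proofs borrow three ideas. Forward and backward martingales for reversible processes are due to Lyons and Zheng [11]. Evaluating a Gaussian expectation at the unspent quadratic variation is familiar from variance hedging [12]. The passage from third moments to tails is due to Pinelis [13]. The new step is to split the output at a time that depends on the test function, chosen so that the error term has a sign. The series expansion of [1] is not used.

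Section II gives the model and Section III the problem. Section IV states the results, Section V applies them, and Section VI concludes. The main proofs are in the appendices.

## II. Itô Modeling of Wind and AGC Outputs

### A. Wind Model

Let the standardized error of one farm have density $p$, with mean $0$ and variance $1$. We take $p$ continuous and positive on an open interval and zero elsewhere. The model of [1, Table I], which also appears in [14], is

$$dZ_t=-\lambda Z_t\,dt+\sqrt{2\lambda\tau(Z_t)}\,dW_t,\qquad \tau(z)=\frac1{p(z)}\int_z^\infty y\,p(y)\,dy, \tag{1}$$

with a rate $\lambda>0$. The function $\tau$ is the Stein kernel of $p$. If $Z$ has density $p$, Fubini's theorem gives

$$\mathbb E[Zg(Z)]=\mathbb E[\tau(Z)g'(Z)] \tag{2}$$

for locally absolutely continuous $g$ with $\mathbb E[\tau(Z)|g'(Z)|]<\infty$.

For $n$ farms we use the following assumptions.

**Assumption 1:** The process $(\mathbf Z_t)_{t\in\mathbb R}$ in $\mathbb R^n$ is continuous and stationary, with mean zero and covariance $I$. It is reversible, meaning that $(\mathbf Z_{-t})$ has the same law. It is a weak solution of

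$$d\mathbf Z_t=-\Lambda\mathbf Z_t\,dt+(2\Lambda)^{1/2}K(\mathbf Z_t)^{1/2}\,d\mathbf W_t, \tag{3}$$

where $\Lambda$ is diagonal with positive entries and $K$ is symmetric positive semidefinite. Moreover,

$$\mathbb E|\mathbf Z_0|^4+\mathbb E\|K(\mathbf Z_0)\|^2<\infty .$$

Itô's formula and stationarity give

$$\mathbb EK(\mathbf Z_0)=I,\qquad \mathbb E[\mathbf Z_s\mathbf Z_t^\top]=e^{-\Lambda|t-s|}. \tag{4}$$

**Assumption 2:** Assumption 1 holds, and the coordinates $Z^i$ are independent processes of the form (1). Thus $K(\mathbf z)=\operatorname{diag}(\tau_i(z_i))$. The densities and rates may differ between farms.

A stationary ergodic diffusion on an interval is reversible [15]. For independent farms, reversibility is therefore automatic. The four families in [1, Table I] satisfy the moment condition.

### B. AGC Outputs

The system of [1] under affine disturbance feedback is

$$\dot{\mathbf X}_t=A\mathbf X_t+B\mathbf U_t+C\mathbf Z_t,\qquad \mathbf U_t=\mathbf U^0_t+F^\top\mathbf Z_t .$$

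The gain $F$ is fixed in advance, while the schedule $\mathbf U^0$ may depend on the initial data. Let $\mathbf S_t=(\mathbf X_t,\mathbf U_t,\mathbf Z_t)$, and let $\widetilde{\mathbf S}_t$ be the noise-free trajectory with the same initial data and schedule. The deviation of a constrained quantity,

$$Y=\boldsymbol\phi^\top(\mathbf S_t-\widetilde{\mathbf S}_t),$$

is a fixed linear functional of the path $\mathbf Z_s-e^{-\Lambda s}\mathbf Z_0$, $0\le s\le t$.

Accordingly, an *output* is any element of the closed linear span in $L^2$ of the variables $Z^i_t$. We write $\mathcal Y$ for the set of outputs with unit variance. This definition also covers linear state feedback, integral action, delays and time-varying gains.

## III. The Worst-Case Assessment Problem

### A. Objective

Let $\mathcal F$ be the set of $f\in C^2(\mathbb R)$ such that $f''$ is convex. It contains $|x|^q$ for $q\ge3$, $e^{\theta x}$, $\pm x^3$ and $(x-s)_+^3$. The first problem is to compute

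$$J(f)=\sup_{Y\in\mathcal Y}\mathbb Ef(Y).$$

Each $f\in\mathcal F$ is bounded below by a cubic polynomial, and outputs have finite fourth moments by Lemma 2 below. The expectations are therefore well defined, although they may equal $+\infty$.

### B. Constraints

Following [1], the limit $\boldsymbol\phi^\top\mathbf S_t\le\bar\phi$ is replaced by

$$\boldsymbol\phi^\top\widetilde{\mathbf S}_t+\kappa\|Y\|_2\le\bar\phi . \tag{5}$$

Since $Y$ is affine in $F$, this is a second-order cone constraint. The norm is computed exactly from (4). When (5) holds, a violation requires $Y>\kappa\|Y\|_2$. The second problem is thus to estimate

$$P^*(x)=\sup_{Y\in\mathcal Y}\Pr\{Y>x\},\qquad \kappa^*_\gamma=\inf\{x:P^*(x)\le1-\gamma\}.$$

All norms and probabilities here are taken under the stationary law. They average over the initial wind, whereas [1] conditions on it. We make no claim for an individual initial value.

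## IV. Reduction to Proportional-Derivative Filters

### A. The Extremal Outputs

For vectors with $|\mathbf c|^2+|\mathbf d|^2=1$, consider the proportional-derivative (PD) filter

$$Y^\epsilon=\mathbf c^\top\mathbf Z_0+\mathbf d^\top(2\epsilon\Lambda)^{-1/2}(\mathbf Z_\epsilon-\mathbf Z_0). \tag{6}$$

Let $\xi$ be a standard normal variable independent of the wind. Lemma 3 shows that, as $\epsilon\downarrow0$, $Y^\epsilon$ converges in law to

$$V_{\mathbf c,\mathbf d}=\mathbf c^\top\mathbf Z_0+\sqrt{\mathbf d^\top K(\mathbf Z_0)\mathbf d}\;\xi .$$

**Theorem 1:** Under Assumption 1, every $f\in\mathcal F$ satisfies

$$J(f)=\sup_{|\mathbf c|^2+|\mathbf d|^2=1}\mathbb Ef(V_{\mathbf c,\mathbf d}).$$

For independent farms, one farm suffices. Define

$$V_{i,c}=cZ^i_0+\sqrt{(1-c^2)\tau_i(Z^i_0)}\;\xi,\qquad -1\le c\le1 .$$

**Theorem 2:** Under Assumption 2, every $f\in\mathcal F$ satisfies

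$$J(f)=\max_i\sup_{|c|\le1}\mathbb Ef(V_{i,c}).$$

More generally, for $0<\rho\le1$, let $\mathcal Y_\rho$ consist of those $Y\in\mathcal Y$ with $|\mathbb E[YZ^i_t]|\le\rho$ for all $i$ and $t$. Then

$$\sup_{Y\in\mathcal Y_\rho}\mathbb Ef(Y)=\max_i\sup_{|c|\le\rho}\mathbb Ef(V_{i,c}). \tag{7}$$

Both theorems are proved in Appendix A. Evaluating (7) takes one scalar search per farm over a two-dimensional integral, whatever the size of the grid or the length of the horizon. For a given design, $\rho$ follows from (4).

**Remark 1:** Theorem 1 also covers the quadratic policy of [1] for independent Gaussian, gamma or beta farms. Products of the orthonormal Hermite, Laguerre or Jacobi polynomials are eigenfunctions of the generator. Those of total degree one or two form a longer vector that satisfies Assumption 1, and the quadratic policy is affine in that vector.

### B. Skewness and Kurtosis

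Drop the farm index and put $m_k=\mathbb EZ^k$. By (2), $\mathbb E[Z\tau(Z)]=m_3/2$ and $\mathbb E[Z^2\tau(Z)]=m_4/3$. Expanding the powers of $V_c$ gives

$$\mathbb EV_c^3=\tfrac12(3c-c^3)m_3,\qquad \mathbb EV_c^4=m_4+(1-c^2)^2\big(3\mathbb E\tau(Z)^2-m_4\big). \tag{8}$$

Theorem 2 now yields the following.

**Corollary 1:** Under Assumption 2,

$$J(x^3)=\max_i|\mathbb E(Z_0^i)^3|,\qquad J(x^4)=\max_i\max\big\{\mathbb E(Z_0^i)^4,\ 3\mathbb E\tau_i(Z_0^i)^2\big\}.$$

Filtering therefore never increases the largest absolute skewness, but it can increase kurtosis. Since $\mathbb E\tau(Z)=1$, we have $\mathbb E\tau(Z)^2>1$ unless $\tau\equiv1$, which is the Gaussian case. Every non-Gaussian wind in this class has an output with kurtosis above $3$, even if the wind is bounded.

**Remark 2:** No value of $c$ can be omitted from Theorem 2. Suppose that $m_3\ne0$ and $m_4<3$, as for the beta distribution $B(2,3)$. By (8),

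$$\frac{d}{dc}\mathbb E(V_c-s)^4=-(1-c^2)\big[4c\,(3\mathbb E\tau(Z)^2-m_4)+6sm_3\big].$$

Each $c\in[-1,1]$ is thus the unique maximizer for a suitable $s$.

### C. Closed-Form Solutions

**Proposition 1:** Let Assumption 2 hold with a common density $p$ and arbitrary rates. Suppose that $\tau$ is locally absolutely continuous.

(a) If $\tau$ is nondecreasing, then $J(f)=\mathbb Ef(Z)$ for every $f\in\mathcal F$ with $f''$ nondecreasing.

(b) If $p$ is even and $\tau$ is nondecreasing in $|z|$, then $J(f)=\mathbb Ef(Z)$ for every $f\in\mathcal F$.

(c) If $p$ is even and $\tau$ is nonincreasing in $|z|$, then $J(f)=\mathbb Ef(\sqrt{\tau(Z)}\,\xi)$ for every $f\in\mathcal F$.

In (a) and (b), the worst output is the wind itself. In (c), it is the limit of short-time wind ramps.

### D. The Chance-Constraint Multiplier

**Proposition 2:** Under Assumption 2, for $0<\gamma<1$,

$$\kappa^*_\gamma\le\inf_{s\in\mathbb R}\left\{s+\left(\frac{\max_{i,\,|c|\le1}\mathbb E(V_{i,c}-s)_+^3}{1-\gamma}\right)^{1/3}\right\}. \tag{9}$$

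In any case of Proposition 1, let $V$ be the extremal variable given there. If $x\mapsto\Pr\{V>x\}$ is positive and log-concave, then for all $x$,

$$\Pr\{V>x\}\le P^*(x)\le\frac{2e^3}{9}\Pr\{V>x\}. \tag{10}$$

Both propositions are proved in Appendix B.

## V. Case Study

### A. The Four Wind Distributions

Table I applies the results to the families of [1], for independent farms with a common standardized distribution. The extremal variable in the gamma row is for test functions with $f''$ nondecreasing.

**TABLE I. Worst-case outputs**

| Distribution | $\tau(z)$ | Extremal $V$ | Supremum of kurtosis |
|---|---|---|---|
| Gaussian | $1$ | $Z$ | $3$ |
| Gamma, shape $a$ | $1+z/\sqrt a$ | $Z$ | $3+6/a$ |
| Laplace | $1/2+\lvert z\rvert/\sqrt2$ | $Z$ | $6$ |
| Beta $B(a,a)$ | $(2a+1-z^2)/(2a)$ | $\sqrt{\tau(Z)}\,\xi$ | $3+3/(2a^2+3a)$ |

Estimate (10) applies to every row, provided $a\ge1$ in the gamma and beta rows. To see this, recall that marginals of log-concave functions are log-concave [16]. It is therefore enough that $V$ has a log-concave density, which is clear in the first three rows.

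In the last row, $Z^2=(2a+1)D$ with $D\sim B(1/2,a)$. Let $G_b$ denote an independent gamma variable of shape $b$ and unit scale. The variables $(1-D)G_{1/2}$ and $DG_a$ have the same Mellin transform, so $V$ has the law of $Z\sqrt{G_a/a}$. After rescaling, its density is proportional to

$$\int_{|x|}^\infty(r^2-x^2)^{a-1}e^{-r^2}\,dr .$$

For $a\ge1$, the integrand is log-concave on the convex set $\{r>|x|\}$, as required.

### B. Multipliers for Laplace Wind

The test system of [1] has six Laplace farms, which we take to be independent and to follow (1). For any network and linear controller, every $Y\in\mathcal Y$ satisfies the sharp bounds

$$\mathbb E|Y|^q\le2^{-q/2}\,\Gamma(q+1)\quad(q\ge3),\qquad \mathbb Ee^{\theta Y}\le\frac1{1-\theta^2/2}\quad(\theta^2<2).$$

For $\gamma\ge1/2$, the $\gamma$-quantile of the wind is $q_\gamma=-\ln(2-2\gamma)/\sqrt2$. By (10),

$$q_\gamma\le\kappa^*_\gamma\le q_\gamma+\frac{\ln(2e^3/9)}{\sqrt2}<q_\gamma+1.06. \tag{11}$$

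Adding $1.06$ to the wind's own quantile is thus safe at every such confidence level.

Table II compares (11) with the variance-only multiplier $\sqrt{\gamma/(1-\gamma)}$ of [2]. It also lists the multiplier $\big(1+\sqrt{5\gamma/(1-\gamma)}\big)^{1/2}$ that [3] gives when supplied with our kurtosis bound of $6$. At these levels the Gaussian quantile is unsafe, and both moment-based multipliers are conservative.

**TABLE II. Multipliers for Laplace wind**

| $1-\gamma$ | Gaussian quantile | Range of $\kappa_\gamma^*$ from (11) | Kurtosis-based | Variance-only |
|---|---|---|---|---|
| $10^{-2}$ | 2.33 | 2.76–3.83 | 4.82 | 9.95 |
| $10^{-3}$ | 3.09 | 4.39–5.46 | 8.47 | 31.6 |
| $10^{-4}$ | 3.72 | 6.02–7.09 | 15.0 | 100.0 |

## VI. Conclusion

For stationary reversible wind with linear drift and a fourth-moment condition, PD filters give the exact worst case of every expectation whose test function has a convex second derivative. With independent farms, one farm and one scalar determine that worst case. The resulting multiplier brings the wind distribution into the AGC constraints while keeping their cone form. Exact tail probabilities, absolute moments of order between two and three, and bounds conditional on the initial wind are not settled here.

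## Appendix A: Proof of Theorems 1 and 2

Let $\mathcal F_0$ consist of the smooth $f\in\mathcal F$ with bounded third and fourth derivatives. For $f\in\mathcal F_0$, define

$$\Psi(y,v)=\begin{cases}\mathbb Ef(y+\sqrt v\,\xi),&v\ge0,\\ f(y)+\tfrac12vf''(y),&v<0.\end{cases}$$

We use the Burkholder–Davis–Gundy (BDG) inequality and the Dambis–Dubins–Schwarz theorem as given in [17].

**Lemma 1:** For all real $y$ and $v$,

$$\Psi(y,v)\ge f(y)+\tfrac12vf''(y). \tag{12}$$

Let $R$ be the terminal value of a continuous martingale that starts at zero on a finite time interval, with total quadratic variation $Q\in L^2$. If $y\in L^4$ and $v\in L^2$ are measurable at the initial time, then

$$\mathbb E\Psi(y+R,\,v-Q)\le\mathbb E\Psi(y,v). \tag{13}$$

*Proof:* The function $\Psi$ is $C^2$ in $y$ and $C^1$ in $v$, with

$$\Psi_v=\tfrac12\mathbb Ef''(y+\sqrt{v_+}\,\xi),\qquad \tfrac12\Psi_{yy}-\Psi_v=\tfrac14\min(v,0)f''''(y)\le0 .$$

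Jensen's inequality gives $\Psi_v\ge f''(y)/2$, which proves (12) for $v\ge0$. For $v<0$, (12) is an equality.

Write $R_u$ for the martingale. By Itô's formula, $\Psi(y+R_u,v-\langle R\rangle_u)$ is a local supermartingale. Since $|\Psi(y,v)|\le C(1+|y|^3+|v|^{3/2})$, the BDG inequality shows that it is dominated by an integrable variable. It is therefore a supermartingale, and (13) follows. ∎

Call an output *simple* if it is a finite sum $Y=\sum_j\mathbf a_j^\top\mathbf Z_{t_j}$. Write $\mathbf c(t)=\mathbb E[Y\mathbf Z_t]$.

**Lemma 2:** Let $Y$ be simple and $t\in\mathbb R$. Then

$$Y=\mathbf c(t)^\top\mathbf Z_t+R^-+R^+,$$

where $R^-$ and $R^+$ are terminal values of continuous martingales that start at zero, with the following properties.

1. Their filtrations, indexed by $u\ge0$, are $\sigma(\mathbf Z_s:s\ge t-u)$ and $\sigma(\mathbf Z_s:s\le t+u)$, respectively.
2. Their total quadratic variations $Q^-$ and $Q^+$ are the integrals of $\mathbf k(s)^\top K(\mathbf Z_s)\mathbf k(s)$ over $s<t$ and $s>t$. The function $\mathbf k$ is deterministic, and
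$$\int_{\mathbb R}|\mathbf k(s)|^2ds=\mathbb EY^2-|\mathbf c(t)|^2. \tag{14}$$
3. Both $R^-$ and $Q^-$ are measurable with respect to $\sigma(\mathbf Z_s:s\le t)$.

Moreover, every output satisfies $\|Y\|_4\le C\|Y\|_2$, where $C$ depends only on the wind model.

*Proof:* Set

$$R^\pm=\sum_{j:\ \pm(t_j-t)>0}\mathbf a_j^\top\big(\mathbf Z_{t_j}-e^{-\Lambda|t_j-t|}\mathbf Z_t\big).$$

By (4), $\mathbf c(t)=\sum_je^{-\Lambda|t_j-t|}\mathbf a_j$, which gives the decomposition. For $\pm(s-t)>0$, put

$$\mathbf k(s)=(2\Lambda)^{1/2}\sum_{j:\ \pm(t_j-s)>0}e^{-\Lambda|t_j-s|}\mathbf a_j .$$

This function has compact support. Variation of constants in (3) gives

$$R^+=\int_t^\infty\mathbf k(s)^\top(2\Lambda)^{-1/2}\,(d\mathbf Z_s+\Lambda\mathbf Z_s\,ds).$$

This is a martingale integral in the stated filtration, with quadratic variation $Q^+$. The process $(\mathbf Z_{2t-s})_s$ has the same law as $(\mathbf Z_s)_s$, so the same argument applies to $R^-$. Property 3 follows from the formulas for $R^-$ and $Q^-$.

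Properties 1 and 3 make the three summands orthogonal. Together with $\mathbb EK(\mathbf Z_s)=I$, this proves (14).

Minkowski's inequality and (14) give $\|Q^\pm\|_2\le C\,\mathbb EY^2$. The $L^4$ bound for simple outputs then follows from the BDG inequality. It extends to all outputs by density. ∎

In particular, functions of at most cubic growth are uniformly integrable over $\mathcal Y$.

**Lemma 3:** As $\epsilon\downarrow0$, the output (6) converges in law to $V_{\mathbf c,\mathbf d}$, and $\|Y^\epsilon\|_2\to1$.

*Proof:* By (3), $Y^\epsilon=\mathbf c^\top\mathbf Z_0+R^\epsilon+O(\sqrt\epsilon)$ in $L^2$. Here $R^\epsilon$ is the terminal value of a martingale with quadratic variation

$$Q^\epsilon=\frac1\epsilon\int_0^\epsilon\mathbf d^\top K(\mathbf Z_s)\mathbf d\,ds .$$

Approximate $K$ by bounded continuous functions in $L^1$ of the stationary law. Stationarity and path continuity then give $Q^\epsilon\to v:=\mathbf d^\top K(\mathbf Z_0)\mathbf d$ in $L^1$.

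By the Dambis–Dubins–Schwarz theorem, $R^\epsilon=B^\epsilon(Q^\epsilon)$ for a Brownian motion $B^\epsilon$ independent of $\mathbf Z_0$, possibly on an enlarged space. Brownian paths are uniformly continuous on bounded intervals, so $B^\epsilon(Q^\epsilon)-B^\epsilon(v)\to0$ in probability. This proves convergence in law. By orthogonality, $\mathbb E(Y^\epsilon)^2\to|\mathbf c|^2+|\mathbf d|^2=1$. ∎

*Proof of Theorem 1:* First let $f\in\mathcal F_0$. Lemma 3, applied to $Y^\epsilon/\|Y^\epsilon\|_2$, and uniform integrability give $J(f)\ge\mathbb Ef(V_{\mathbf c,\mathbf d})$.

For the upper bound, density and uniform integrability allow us to take $Y\in\mathcal Y$ simple. Define

$$H(s)=\mathbb E\big[f''(Y)K(\mathbf Z_s)\big],\qquad h=\sup_{s\in\mathbb R,\ |\mathbf u|=1}\mathbf u^\top H(s)\mathbf u .$$

The Cauchy–Schwarz inequality shows that $h$ is finite. Given $\delta>0$, choose a time $t$ and a unit vector $\mathbf u$ with $\mathbf u^\top H(t)\mathbf u\ge h-\delta$. Apply Lemma 2 at this time, and put

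$$r=\sqrt{1-|\mathbf c(t)|^2},\qquad y=\mathbf c(t)^\top\mathbf Z_t,\qquad v=r^2\,\mathbf u^\top K(\mathbf Z_t)\mathbf u .$$

Apply (13) first to $R^-$ and then to $R^+$. Property 3 of Lemma 2 permits the second application. Using (12) in the last step, we obtain

$$\begin{aligned}\mathbb Ef(V_{\mathbf c(t),r\mathbf u})=\mathbb E\Psi(y,v)&\ge\mathbb E\Psi(y+R^-,\,v-Q^-)\\&\ge\mathbb E\Psi(Y,\,v-Q^--Q^+)\\&\ge\mathbb Ef(Y)+\tfrac12\mathbb E\big[f''(Y)(v-Q^--Q^+)\big].\end{aligned}$$

The choice of $t$ and $\mathbf u$ gives $\mathbb E[f''(Y)v]\ge r^2(h-\delta)$. By Fubini's theorem and (14),

$$\mathbb E\big[f''(Y)(Q^-+Q^+)\big]=\int_{\mathbb R}\mathbf k(s)^\top H(s)\mathbf k(s)\,ds\le r^2h .$$

Hence

$$\mathbb Ef(Y)\le\mathbb Ef(V_{\mathbf c(t),r\mathbf u})+\delta/2. \tag{15}$$

Since $\delta$ is arbitrary, the theorem holds on $\mathcal F_0$.

Next suppose that $f''$ is convex and Lipschitz. Convolution with an even mollifier of width $\eta$ gives $f_\eta\in\mathcal F_0$ with $|f_\eta(x)-f(x)|\le C\eta^2(1+|x|)$. All the variables involved have unit variance, so both sides of the identity converge as $\eta\to0$.

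For general $f\in\mathcal F$, let $f_m=f$ on $[-m,m]$, and continue $f_m''$ outside this interval by supporting lines of $f''$ at $\pm m$. Then $f_m''$ is convex and Lipschitz, and $f_m\uparrow f$. Monotone convergence and an interchange of suprema complete the proof. ∎

*Proof of Theorem 2:* Since $\mathcal Y_1=\mathcal Y$, it suffices to prove (7). The approximation above lets us take $f\in\mathcal F_0$. Then $\mathbb Ef(V_{\mathbf c,\mathbf d})$ is continuous in $(\mathbf c,\mathbf d)$.

Let $Y\in\mathcal Y$ be simple. The matrices $H(s)$ are now diagonal, so $\mathbf u$ in (15) can be taken to be a coordinate vector, say the $i$th.

Shift the sampling times of every farm $j\ne i$ by $L$. By independence and stationarity, this changes none of the following: the law of $Y$, the number $h$, the entry $H_{ii}(t)$ and the coordinate $c_i(t)$. The other coordinates of $\mathbf c(t)$ tend to zero as $L\to\infty$. Applying (15) to the shifted output and passing to the limit gives

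$$\mathbb Ef(Y)\le\mathbb Ef(V_{i,c_i(t)})+\delta/2 .$$

A general $Y\in\mathcal Y_\rho$ is an $L^2$ limit of simple unit-variance outputs. Their correlations with the wind are bounded by $\rho+o(1)$, uniformly in $i$ and $t$. Continuity gives the upper bound in (7).

Conversely, fix $i$ and $|c|<\rho$. Apply (6) to farm $i$ alone, with coefficients $c$ and $\sqrt{1-c^2}$. By (4), $|\mathbb E[Y^\epsilon Z^j_t]|\le|c|+O(\sqrt\epsilon)$ uniformly in $j$ and $t$. Thus $Y^\epsilon/\|Y^\epsilon\|_2\in\mathcal Y_\rho$ for small $\epsilon$. Lemma 3 gives the lower bound for $|c|<\rho$, and continuity extends it to $|c|=\rho$. ∎

## Appendix B: Proof of Propositions 1 and 2

*Proof of Proposition 1:* The approximations in Appendix A preserve monotonicity of $f''$, so we may take $f\in\mathcal F_0$. Since $\mathbb Ef(V_c)=\mathbb E\Psi(cZ,(1-c^2)\tau(Z))$,

$$\frac d{dc}\mathbb Ef(V_c)=\mathbb E[Zf'(V_c)]-c\,\mathbb E[\tau(Z)f''(V_c)].$$

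In each of the three cases, $\tau$ is monotone on either side of zero. Tonelli's theorem gives

$$\mathbb E[\tau(Z)|\tau'(Z)|]=\mathbb E\big[|Z|\,|\tau(Z)-\tau(0)|\big]<\infty .$$

We may therefore apply (2) to $g(z)=\Psi_y(cz,(1-c^2)\tau(z))$. Its derivative is $c\Psi_{yy}+\frac12(1-c^2)\tau'(z)\Psi_{yyy}$. The terms containing $f''$ cancel, leaving

$$\frac d{dc}\mathbb Ef(V_c)=\frac{1-c^2}{2}\,\mathbb E\big[\tau(Z)\tau'(Z)f'''(V_c)\big]. \tag{16}$$

In case (a), this is nonnegative, so $c=1$ is optimal.

If $p$ is even, then $\tau$ is even and $V_{-c}$ has the law of $V_c$. We may thus take $c\ge0$. With $S=\sqrt{(1-c^2)\tau(Z)}\,\xi$, the expectation on the right of (16) equals

$$\mathbb E\Big[\mathbf 1_{\{Z>0\}}\,\tau(Z)\tau'(Z)\big(f'''(S+cZ)-f'''(S-cZ)\big)\Big].$$

Because $f'''$ is nondecreasing, this is nonnegative in case (b) and nonpositive in case (c). The optimum is therefore at $c=1$ and $c=0$, respectively. Theorem 2 completes the proof. ∎

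*Proof of Proposition 2:* For $s<x$, Markov's inequality gives

$$P^*(x)\le\frac{J\big((\cdot-s)_+^3\big)}{(x-s)^3}. \tag{17}$$

Together with Theorem 2, this proves (9). The lower bound in (10) follows from Lemma 3 and the portmanteau theorem.

The upper bound uses the argument of [13]. Write $\bar F(x)=\Pr\{V>x\}$. By log-concavity, there is $\theta\ge0$ with $\bar F(u)\le\bar F(x)e^{-\theta(u-x)}$ for all $u$. If $\theta=0$, then $\bar F(x)=1$ and the bound is immediate.

Otherwise take $s=x-3/\theta$. The second derivative of $(\cdot-s)_+^3$ is convex and nondecreasing, so Proposition 1 applies in all three cases and gives

$$J\big((\cdot-s)_+^3\big)=\int_s^\infty3(u-s)^2\bar F(u)\,du\le\frac{6e^3}{\theta^3}\bar F(x).$$

Substituting this and $(x-s)^3=27/\theta^3$ into (17) proves (10). ∎
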